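# The number of clusters reported by the circular spatial scan statistic under a noncircular alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial scan analysis usually lists the most likely cluster and the significant secondary clusters that do not overlap. We ask how long this list is when there is only one true cluster but it is not a circle. We consider the Poisson model with circular windows, $m$ units of comparable size, and a total population $n$ with a continuous positive density. The true cluster is a fixed hot spot bounded by a rectifiable Jordan curve that meets every circle in a set of length zero. As $m,n\to\infty$ with $\log m=n^{o(1)}$, we prove that the list has length $\min(m,n)^{\delta/2+o_p(1)}$, where $\delta=1.30568\ldots$ is the Hausdorff dimension of the Apollonian gasket. The exponent does not depend on the shape of the hot spot, its relative risk or the level of the test. The proof rests on a stability theorem for the Apollonian exponent in disc packings that are only approximately greedy.

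*Keywords:* Apollonian packing; misspecification; secondary clusters; spatial scan statistics

## 1. Introduction

The spatial scan test of Kulldorff [6] is rarely used to report a single cluster. Candidates are ranked by likelihood ratio, and a significant one is listed if it does not overlap a candidate already listed. The theory, however, mostly concerns detection [1, 13] or the first entry of the list. Zhang and Lin [14] proved that this entry is consistent if the true cluster $C_T$ belongs to the collection $\mathcal C$ of candidates, and they identified its limit if $C_T\notin\mathcal C$. Their case study goes on to search for further non-overlapping clusters. Taken together, these raise a question: if $C_T\notin\mathcal C$, how many clusters does one true cluster produce?

Simulations show that circular windows fit irregular clusters poorly [11] and may represent one cluster by several [4]. Rules for choosing among multiple clusters have been proposed [3, 10, 15]. To our knowledge, no growth rate for the length of the list is known.

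Let unit $i\in\{1,\dots,m\}$ have at-risk population $n_i$ and count $Y_i$. The counts are independent, with

$$Y_i\sim\text{Poisson}(\theta_1n_i),\quad i\in C_T;\qquad Y_i\sim\text{Poisson}(\theta_0n_i),\quad i\notin C_T.\tag{1.1}$$

Write $n=\sum_in_i$, $Y=\sum_iY_i$, $Y_C=\sum_{i\in C}Y_i$ and $q_C=\sum_{i\in C}n_i/n$. The loglikelihood ratio for a hot spot at $C$ is $\ell_C=Y\,d(Y_C/Y,q_C)$, where

$$d(p,q)=\Big[p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\Big]I_{p>q}.\tag{1.2}$$

Fix $\alpha\in(0,1)$. Let $c_\alpha$ be the smallest number that $\max_{C\in\mathcal C}\ell_C$ exceeds with conditional probability at most $\alpha$, given $Y$, when $\theta_1=\theta_0$. Call $C$ *significant* if $\ell_C>c_\alpha$. The $k$th *reported cluster* $\hat C_k$ maximizes $\ell_C$ among the significant candidates that share no unit with $\hat C_1,\dots,\hat C_{k-1}$, with ties broken arbitrarily. The scores are not recomputed between steps. Let $K$ be the number of reported clusters.

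Let $\nu=\min(m,n)$, and let $\delta=1.30568\ldots$ be the dimension of the Apollonian gasket [12]. For circular windows and a fixed noncircular hot spot on increasingly fine maps, under conditions (a)–(d) of Section 2, we prove the following.

- $K=\nu^{\delta/2+o_p(1)}$, where $\delta/2=0.6528\ldots$.
- If $k\to\infty$ and $k\le\nu^\beta$ for some $\beta<\delta/2$, then $\ell_{\hat C_k}=n\,k^{-2/\delta+o_p(1)}$.
- All but $O_p(1)$ of the reported clusters meet the true cluster.

Inside the hot spot, the score of a small window is nearly proportional to its area, so the scan resembles the greedy disc packing studied by Melzak [7]. Between three tangent discs that packing is Apollonian, and its discs were counted by Boyd [2], Kontorovich and Oh [5], and Oh and Shah [8]. These results rely on exact tangencies. In the scan, the first discs are placed by a different criterion, and noise and discretization disturb both the tangencies and the order of selection. Our main task is to show that the exponent survives.

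Section 2 contains the statements and proofs. Section 3 gives examples, and Section 4 concludes.

## 2. Main result

Let the study area $\Omega\subset\mathbb R^2$ be bounded, open and connected. Let $f$ be a probability density on $\Omega$ that is continuous and positive on $\bar\Omega$, and put $Q(A)=\int_{A\cap\Omega}f$. We use the following regularity conditions.

(a) The units $U_1,\dots,U_m$ partition $\Omega$. Each has diameter at most $h$, area at least $c_0h^2$, a centroid $x_i\in U_i$ and population $n_i=nQ(U_i)$.

(b) $\theta_1>\theta_0>0$ and $C_T=\{i:x_i\in T\}$. Here $T$ is the interior of a rectifiable Jordan curve, $\bar T\subset\Omega$, and $\partial T$ meets every circle in a set of length zero.

(c) $\mathcal C$ consists of all sets $C=\{i:x_i\in D\}$ with $q_C\le1/2$, where $D$ is an open disc centered at a centroid.

(d) $\nu\to\infty$ and $\log m=n^{o(1)}$, while $\Omega,f,T,\theta_0,\theta_1,c_0$ and $\alpha$ are fixed.

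Condition (a) gives $m\asymp h^{-2}$ and $n_i/n\asymp1/m$. We write $B(x,r)$ for an open disc, and $c,M$ for positive constants that may change from line to line.

### 2.1. Stability of the Apollonian exponent

A *generalized disc* $D$ is an open disc, an open half-plane or the plane. Its radius is $r_D\in(0,\infty]$. A *packing* of an open set $U$ is a family $\mathcal P$ of generalized discs, called *members*, no two of which share a point of $U$. If $\rho\le t$ and $B(x,3t)\subset U$, comparing areas gives

$$\#\{D\in\mathcal P:r_D\ge\rho,\ \bar D\cap\bar B(x,t)\ne\emptyset\}\le9(t/\rho)^2.\tag{2.1}$$

Let $R(\rho)$ be the set of points lying in no member of radius at least $\rho$.

A packing of the plane is *saturated* if every open disc meets a member of at least its own radius. For $0<\varepsilon<1/2$, a packing of $U$ is *$\varepsilon$-saturated on* $(U,[a,b])$ if every open disc in $U$ of radius $\rho\in[a,b]$ meets a member of radius at least $(1-\varepsilon)\rho$. It is *$\varepsilon$-saturated near* $(x,r)$ if this holds on $(B(x,r/\varepsilon),[\varepsilon r,r/\varepsilon])$.

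A *gap* is the bounded curvilinear triangle between three disjoint, mutually tangent generalized discs, its *sides*. Inscribing a disc leaves three smaller gaps, and repeating this gives the *Apollonian discs* of the gap. We use the following published result ([5]; [8], Corollary 1.8 and the remarks after it). For every gap $G$, the number $N_G(\rho)$ of its Apollonian discs of radius at least $\rho$ satisfies

$$N_G(\rho)\asymp\rho^{-\delta}\qquad\text{as }\rho\to0.\tag{2.2}$$

We compare gaps by a device of Melzak and Boyd. By Descartes' formula, sides with curvatures $u,v,w$ have an inscribed disc of curvature $u+v+w+2\sqrt{uv+vw+wu}$. Hence the curvature of each Apollonian disc is increasing and homogeneous of degree one in $(u,v,w)$. If $r$ is the middle one of the three radii of the sides, comparison with $(0,1/r,1/r)$ gives

$$\sum_{D\text{ Apollonian in }G}r_D^s\le M_sr^s,\qquad s>\delta.\tag{2.3}$$

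Generalized discs *converge* if their signed distance functions converge locally uniformly, the plane corresponding to $-\infty$. We write $\mathcal P_j\to\mathcal P$ if two conditions hold. First, each $D\in\mathcal P$ is the limit of members $D^j\in\mathcal P_j$. Second, for each $L$ there is a finite $\mathcal F\subset\mathcal P$ such that, for large $j$, every member of $\mathcal P_j$ of radius at least $1/L$ meeting $B(0,L)$ is $D^j$ for some $D\in\mathcal F$.

**Lemma 2.1.** *If $\mathcal P_j$ is $\varepsilon_j$-saturated near $(0,1)$ and $\varepsilon_j\to0$, then a subsequence converges to a saturated packing.*

**Proof.** For each integer $L$, list the members of radius at least $1/L$ that meet $B(0,L)$, extending the list for $L-1$. By (2.1), the length of the list is bounded for large $j$. Along a diagonal subsequence, each length is eventually constant and each entry converges. The limits form a packing $\mathcal P$ of the plane.

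Let $\rho'<\rho$. For large $j$, the disc $B(x,\rho')$ meets a member of $\mathcal P_j$ of radius at least $(1-\varepsilon_j)\rho'$. Thus $B(x,\rho)$ meets a member of $\mathcal P$ of radius at least $\rho'$. As $\rho'\uparrow\rho$, only finitely many members are involved by (2.1), so one of them has radius at least $\rho$. □

**Lemma 2.2.** *Let $\mathcal P$ be saturated.*

(i) *A member of finite radius is tangent either to at least three strictly larger members or to two members that are parallel half-planes.*

(ii) *If the sides of a gap are members, then the members inside it are exactly its Apollonian discs.*

**Proof.** Suppose (i) fails for $B(x,r)$. There are then at most two larger tangent members. Their closed $r$-neighborhoods have $x$ on their boundaries and are not complementary half-planes, so they do not cover a neighborhood of $x$. The other larger members are locally finite and lie at distance greater than $r$ from $x$. Some disc of radius greater than $r$ therefore misses every member of radius greater than $r$. This contradicts saturation.

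The same argument shows that a largest disc in a gap touches all three sides, so the inscribed disc is the unique largest one. It meets a member of at least its radius. That member lies in the gap, and hence equals it. By induction, all Apollonian discs are members. Any other member in the gap would lie in a gap of every generation, which is impossible because the inradii of these nested gaps tend to zero. □

**Lemma 2.3.** *For every $s>\delta$ there is $M_s$ such that every saturated packing satisfies $\sum\min(r_D,1)^s\le M_s$, where the sum is over the members whose closures meet $\bar B(0,1)$.*

**Proof.** Write $B=B(0,1)$. By (2.1), boundedly many of these members have radius at least 1. Let $\Gamma$ be the union of $\partial B$ and the parts of their boundaries in $\bar B$. For $t\le4$, the $t$-neighborhood of $\Gamma$ has area $O(t)$. Let $\mathcal Q$ be the family of the remaining members in the sum. For $\rho=1,\frac12,\frac14,\dots$, put

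$$\mathcal Q_\rho=\{D\in\mathcal Q:r_D\ge\rho\},\qquad\Sigma(\rho)=\sum_{D\in\mathcal Q_\rho}r_D^s<\infty.$$

Joining the centers of tangent members of $\mathcal Q$ by segments gives a plane graph. Call a member *enclosed* if its center is interior to a triangle (a 3-cycle) of this graph, and *free* otherwise.

*Step 1: reduction to free members.* An enclosed member lies in the gap of the three vertices, and is smaller than each of them. It is therefore enclosed by finitely many triangles, and so by one that is maximal under inclusion.

Triangles of a plane graph are nested or have disjoint interiors. Hence the vertices of a maximal triangle are free, and each edge borders at most two maximal triangles. A disc touches at most six disjoint discs of at least its radius. Thus each member is the vertex of middle radius in at most twelve maximal triangles. Lemma 2.2(ii) and (2.3) give

$$\Sigma(\rho)\le M\sum_{D\in\mathcal Q_\rho\text{ free}}r_D^s.\tag{2.4}$$

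*Step 2: the graph is nearly a triangulation.* Let $V=\#\mathcal Q_\rho$, and let $V_0$ count the members of $\mathcal Q_\rho$ whose closures meet $\Gamma$. Comparing areas in each dyadic range of radii gives $V_0=O(1/\rho)$. Every other member of $\mathcal Q_\rho$ has its closure in $B$ and touches no member of radius at least 1. By Lemma 2.2(i), it has three strictly larger neighbors in $\mathcal Q_\rho$.

The graph on $\mathcal Q_\rho$ thus has at least $3(V-V_0)$ edges. If $V\ge3$, it extends to a plane triangulation, which has $3V-6$ edges, by adding at most $3V_0$ curved edges. Let $\mathcal E_\rho$ consist of the vertices of all faces that are unbounded or have an added edge. If $V<3$, let $\mathcal E_\rho=\mathcal Q_\rho$. In both cases $\#\mathcal E_\rho\le12V_0+3=O(1/\rho)$.

*Step 3: counting free members.* Let $D=B(x,r)\in\mathcal Q$ be free, with $\rho/2\le r<\rho$. Among all members of the packing with radius at least $\rho$, let $A$ be nearest to $x$. Saturation gives $\operatorname{dist}(x,A)<\rho$. If $A\notin\mathcal Q_\rho$, then $\operatorname{dist}(x,\Gamma)<\rho$.

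Suppose $A\in\mathcal Q_\rho\setminus\mathcal E_\rho$. The faces at $A$ are then triangles of the original graph. They form a polygon that has $\bar A$ in its interior, and whose boundary is covered by the closures of the neighbors of $A$. Since no neighbor is nearer to $x$ than $A$, the point $x$ is in this polygon. It lies on no edge of these triangles, so $D$ is enclosed, a contradiction.

Consequently $D$ lies within $2\rho$ of $\Gamma$, or of $\partial A$ for some $A\in\mathcal E_\rho$. By comparing areas and applying Hölder's inequality, the number of such $D$ is at most

$$\frac M\rho\Big(1+\sum_{A\in\mathcal E_\rho}r_A\Big)\le M\big(\rho^{-1}+\Sigma(\rho)^{1/s}\rho^{1/s-2}\big).$$

Multiply by $\rho^s$ and sum over dyadic $\rho>\rho_*$. Since $s>1$ and $s+1/s>2$, inequality (2.4) gives $\Sigma(\rho_*)\le M(1+\Sigma(\rho_*)^{1/s})$. This bounds $\Sigma(\rho_*)$ uniformly in $\rho_*$ and in the packing. □

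**Lemma 2.4.** *There is $L_0$ such that every saturated packing having $B(0,1)$ as a member has three mutually tangent members in $B(0,L_0)$ with radii in $[1/L_0,1]$.*

**Proof.** We first show that gaps persist. Suppose that $\mathcal P_j\to\mathcal P$, that all these packings are saturated, and that three members of $\mathcal P$ bound a gap. Choose mutually tangent Apollonian discs $D_1,D_2,D_3$ of this gap with radii $1>r_1>r_2>r_3$, each inscribed in a gap with bounded sides.

Each $D_i$ touches exactly three members of at least its radius, namely those sides. For large $j$, every larger member tangent to $D_i^j$ is therefore the approximant of one of these three. By Lemma 2.2(i), all three approximants touch $D_i^j$. Hence $D_1^j,D_2^j,D_3^j$ are mutually tangent.

Next, let $\mathcal P$ be saturated and contain $A=B(0,1)$. By Lemma 2.2(i), $A$ touches another member $A'$. Take discs $B(z_j,t_j)$ externally tangent to both, with $t_j\to0$. A subsequence of the packings $(\mathcal P-z_j)/t_j$ converges to a saturated packing containing the two half-planes outside a strip of width 2.

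Every unit disc in this strip meets a member of radius at least 1, which must be a unit disc in the strip. Take two consecutive such members. By saturation, the bounded part of the strip between them contains members, and a largest one has radius less than 1. By Lemma 2.2(i), it touches three of the four bounding members. It thus forms a gap with a half-plane and a unit disc. By persistence, three members of $\mathcal P$ also bound a gap.

Finally, suppose $\mathcal P_j$ violates the lemma for $L_0=j$. A subsequential limit contains $B(0,1)$ and therefore has a gap. Persistence gives a contradiction. □

**Theorem 2.1.** *Let $0<s_1<\delta<s_2<2$. There is $\varepsilon>0$ with the following property. Let $T$ be the interior of a rectifiable Jordan curve, and let $\mathcal P$ be $\varepsilon$-saturated on $(T,[a,b])$, where $0<a<b\le1$.*

(i) *For $\rho\in[a,1]$, the set $R(\rho)\cap T$ can be covered by $M\rho^{-s_2}$ discs of radius $\rho$, where $M$ depends only on $s_1,s_2,T$ and $b$.*

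(ii) *Suppose $B(y,r)\in\mathcal P$, $r\le\varepsilon b$ and $B(y,2r/\varepsilon)\subset T$. For $\rho\in[a,r]$, the disc $B(y,r/\varepsilon)$ contains at least $\varepsilon^4(r/\rho)^{s_1}$ members with radii in $[\rho,r]$.*

**Proof.** We prove each part for all sufficiently small $\varepsilon$.

(i) Fix $s\in(\delta,s_2)$ and $H\ge4$. First consider a packing that is $\varepsilon$-saturated near $(0,1)$. If $\varepsilon$ is small in terms of $H$, its members of radius at least $1/H$ that meet $B(0,2)$ satisfy

$$\sum\min(r_D,1)^s\le2^sM_s+1.$$

Otherwise Lemma 2.1 would give a saturated packing that violates Lemma 2.3 after rescaling.

For $z\in R(1/H)\cap B(0,1)$, the disc $B(z,2/H)$ meets one of these members $D$. Since $z\notin D$, the point $z$ is within $2/H$ of $\partial D$. For each $D$, such points can be covered by $MH\min(r_D,1)\le M(H\min(r_D,1))^s$ discs of radius $1/H$. The total is at most $MH^s$, with $M$ independent of $H$. Fix $H$ so that this is at most $H^{s_2}/2$.

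Return to $\mathcal P$, and let $\mathcal N(t)$ be the least number of discs of radius $t$ covering $R(t)\cap T$. Let $a/\varepsilon\le t\le\varepsilon b$. After rescaling, the preceding bound applies to each covering disc $B(x,t)$ with $B(x,t/\varepsilon)\subset T$. The other covering discs lie in the $2t/\varepsilon$-neighborhood of $\partial T$, which can be covered by $M/t$ discs of radius $t/H$. Since $R(t/H)\subset R(t)$,

$$\mathcal N(t/H)\le\tfrac12H^{s_2}\mathcal N(t)+M/t.$$

Thus $u(t)=t^{s_2}\mathcal N(t)$ satisfies $u(t/H)\le u(t)/2+M$. It is bounded on $[\varepsilon b/H,1/\varepsilon]$, and hence on $[a/\varepsilon,1/\varepsilon]$. Finally, use $R(\rho)\subset R(\rho/\varepsilon)$ and cover each disc of radius $\rho/\varepsilon$ by boundedly many of radius $\rho$.

(ii) Compare the gap $G$ given by Lemma 2.4 with the gaps whose three sides all have radius $1/L_0$ or all have radius 1. This gives $c\rho^{-\delta}\le N_G(\rho)\le M\rho^{-\delta}$ for small $\rho$, with absolute constants. Hence there is $L>L_0$ such that, for all large $H$, every saturated packing containing $B(0,1)$ has at least $H^\delta/L$ members with radii in $(1/H,L/H)$ and closures in $B(0,L)$.

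Call a member a *child* of the member $B(x,t)$ if it lies in $B(x,Lt)$ and has radius in $(t/H,Lt/H)$. The conditions in the last paragraph are open. So, by Lemma 2.1, if $\varepsilon$ is small in terms of $H$, a member $B(x,t)$ has at least $H^\delta/L$ children whenever the packing is $\varepsilon$-saturated near $(x,t)$.

The parents of a member of radius $t'$ have radii in $(Ht'/L,Ht')$ and centers within $LHt'$ of its center. By comparing areas, at most $4L^4$ of them lie in $T$. Choose $H\ge2L$ with $H^\delta/(4L^5)\ge H^{s_1}$, and then take $\varepsilon\le1/H$ small enough.

Let generation 0 consist of $B(y,r)$, and let generation $j+1$ consist of the children of generation $j$. Members of generation $j$ have radii in $[rH^{-j},r2^{-j}]$ and lie in $B(y,2Lr)\subset B(y,r/\varepsilon)$. As long as $rH^{-j}\ge\rho/\varepsilon$, the packing is $\varepsilon$-saturated near each of them, so the next generation is larger by a factor of at least $H^{s_1}$.

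Let $J$ be the largest such $j$, or 0 if there is none. Generation $J$ has at least $H^{Js_1}\ge(\varepsilon^2r/\rho)^{s_1}$ members, all of radius at least $\rho$. □

### 2.2. Asymptotic number of reported clusters

Throughout this subsection we assume (a)–(d). Fix $\eta\in(0,1/2)$ and put

$$a=\nu^{-1/2+\eta},\qquad\omega=(n^{-1}\log^3m)^{1/2}.$$

Then $h=o(a)$ and $\omega=o(a)$. Since $\#\mathcal C\le m^2$, the Chernoff bound for the binomial distribution gives $c_\alpha\le\log(m^2/\alpha)=o(na^2)$.

Let $\mu_C=EY_C$. Let $\mathcal G$ be the event that

$$|Y_C-\mu_C|\le3\big(\sqrt{\mu_C\log m}+\log m\big)$$

holds for every candidate and for $C=\{1,\dots,m\}$. Bernstein's inequality gives $P(\mathcal G)\to1$. Until Lemma 2.7 we work on $\mathcal G$, with $\nu$ large.

We have $Y/n\to\bar\theta=\theta_1Q(T)+\theta_0(1-Q(T))<\theta_1$. Since $q_C\le1/2$, both $Y_C/Y$ and $\mu_C/Y$ stay below some $p_*<1$. On $[0,p_*]$, the function $d(\cdot,q_C)$ is nondecreasing and has Lipschitz constant $O(\log m)$. Hence, uniformly over $\mathcal C$,

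$$\ell_C/Y=d(\mu_C/Y,q_C)+O(\omega\sqrt{q_C}+\omega^2).\tag{2.5}$$

Put $\lambda=\theta_1/\bar\theta>1$ and $\kappa=\lambda\log\lambda-\lambda+1>0$, so that $d(\lambda q,q)=\kappa q+O(q^2)$. Also $\mu_C\le\theta_1nq_C$, with equality if $C\subset C_T$. Let $b_0$ be a small constant, let $\rho\in[a,b_0]$, and let $C$ be defined by a disc of radius at most $\rho$. Then, uniformly,

$$\ell_C/Y\le\kappa q_C+O(\rho^4)+o(\rho^2),\quad\text{with equality if }C\subset C_T.\tag{2.6}$$

In particular,

$$\ell_C<Mn\rho^2,\quad\text{and }\ \ell_C\ge cn\rho^2\ \text{ if the disc lies in }T\text{ and has radius at least }\rho/2.\tag{2.7}$$

For each candidate, fix a defining disc $D_C$, with radius $r_C\le\operatorname{diam}\Omega$. Let $\hat{\mathcal P}$ consist of the discs of the reported clusters with their radii reduced by $h$, omitting those with $r_C\le h$.

**Lemma 2.5.** *The family $\hat{\mathcal P}$ is a packing of $\Omega$. For every $\varepsilon\in(0,1/2)$ there is a constant $b\in(0,b_0]$ such that, on $\mathcal G$ and for large $\nu$, it is $\varepsilon$-saturated on $(T,[a,b])$.*

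**Proof.** If a point of $\Omega$ lay in two members, the centroid of its unit would lie in two reported discs, which is impossible.

Let $B(x,\rho)\subset T$ with $\rho\in[a,b]$, and let $x_j$ be the centroid of the unit containing $x$. The disc $B(x_j,\rho-3h)\subset B(x,\rho-2h)$ defines a candidate $C\subset C_T$, which is significant by (2.7). By the reporting rule, some reported cluster $C'$, possibly $C$ itself, shares a unit with $C$ and has $\ell_{C'}\ge\ell_C$.

Suppose $r_{C'}\le(1-\varepsilon/2)\rho$. Let $f_-$ and $f_+$ be the infimum and supremum of $f$ on $B(x,4\rho)\cap\Omega$. Then

$$q_C\ge\pi(\rho-5h)^2f_-,\qquad q_{C'}\le\pi\big((1-\varepsilon/2)\rho+h\big)^2f_+.$$

By uniform continuity, $q_C-q_{C'}\ge c\varepsilon\rho^2$ if $b$ is small and $\nu$ is large. After decreasing $b$ again, (2.6) gives $\ell_C>\ell_{C'}$, a contradiction. The reduced disc of $C'$ therefore has radius at least $(1-\varepsilon)\rho$. It meets $B(x,\rho)$, because $D_{C'}$ meets $B(x,\rho-2h)$. □

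**Lemma 2.6.** *For $\varepsilon$ and $b$ as in Lemma 2.5, there is a constant $\tau>0$ such that, on $\mathcal G$ and for large $\nu$, the packing $\hat{\mathcal P}$ has a member $B(y,r)$ with $\tau\le r\le\varepsilon b$ and $B(y,2r/\varepsilon)\subset T$.*

**Proof.** It suffices to find such a $\tau$ along a subsequence of any given sequence of outcomes in $\mathcal G$ with $\nu\to\infty$. Put $\sigma=1-\theta_0/\bar\theta\in(0,1)$ and

$$g(q,u)=d\big((1-\sigma)q+\sigma u,q\big),\qquad F(D)=g\Big(Q(D),\frac{Q(D\cap T)}{Q(T)}\Big),$$

with $F(D)=0$ if $Q(D)=0$. If discs defining candidates $C$ converge to $D$, then $\ell_C/Y\to F(D)$ by (2.5). Every disc centered in $\bar\Omega$ with $Q(D)<1/2$ is such a limit, and $F$ is positive on small discs in $T$. Thus $\hat C_1$ exists. Along a subsequence, its disc converges to a disc $D^*$ that meets $T$ and satisfies $F(D^*)\ge F(D)$ for all these $D$.

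We claim that $T\not\subset D^*$. Suppose otherwise, and let $D_t$ be $D^*$ with its radius reduced by $t$. Since $\Omega$ is connected and $0<Q(D^*)\le1/2$, an arc of $\partial D^*$ lies in $\Omega$. Hence $Q(D^*)-Q(D_t)\ge ct$ for small $t$. On the other hand, $\bar T\cap\partial D^*=\partial T\cap\partial D^*$ has length zero, so polar coordinates give $Q(T\setminus D_t)=o(t)$. The function $g$ is smooth near $(Q(D^*),1)$, and

$$\frac{\partial g}{\partial q}(q,1)=(1-\sigma)(\log z+1-z)<0,\qquad z=1+\frac{\sigma}{(1-\sigma)q}.$$

So $F(D_t)>F(D^*)$ for small $t$, a contradiction.

As $T$ is connected, it contains a point $x\in\partial D^*$. Choose $r_1\le\min(\varepsilon b,r_{D^*}/2)$ with $B(x,4r_1/\varepsilon)\subset T$. By (2.1), boundedly many members of radius at least $r_1$ meet $B(x,r_1)$. Along a further subsequence they converge to discs that are disjoint in $T$, one of which is $D^*$.

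At most one other limit disc has $x$ in its closure, and it is then tangent to $D^*$ at $x$. So some closed disc in $B(x,r_1)$, of radius $2\tau>0$, misses the closures of all the limit discs. For large $\nu$ it meets no member of radius at least $r_1$. By Lemma 2.5, it meets a member with radius in $[\tau,r_1)$, which has the required properties. □

**Lemma 2.7.** *Let $K_0$ be the number of reported clusters disjoint from $C_T$. Then $P(K_0\ge k)\le\alpha^k$ for every $k\ge1$.*

**Proof.** Given $Y$, the cases fall into the units independently, and a unit $i\notin C_T$ has probability at most $n_i/n$. Let $A$ be the event that some candidate disjoint from $C_T$ is significant. Moving cases out of $C_T$ at random produces the null distribution and can only increase the counts outside $C_T$. Since $\ell_C$ is nondecreasing in $Y_C$, we have $P(A\mid Y)\le\alpha$.

If $K_0\ge k$, there are $k$ disjoint sets of cases, the locations of each of which force $A$. Reimer's inequality [9] states that, on a finite product space, the probability that events occur on disjoint sets of coordinates is at most the product of their probabilities. It gives $P(K_0\ge k\mid Y)\le\alpha^k$. □

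**Theorem 2.2.** *Assume conditions* (a), (b), (c) *and* (d).

(i) $\log K/\log\nu\xrightarrow{P}\delta/2$.

(ii) *If $k\to\infty$ is nonrandom and $k\le\nu^\beta$ for some $\beta<\delta/2$, then $\log(\ell_{\hat C_k}/n)/\log k\xrightarrow{P}-2/\delta$.*

**Proof.** Fix $0<s_1<\delta<s_2<2$ and $\eta\in(0,1/2)$. Take $\varepsilon$ from Theorem 2.1, and $b$ and $\tau$ from Lemmas 2.5 and 2.6. Work on $\mathcal G$. Let $K(t)$ count the reported clusters with $\ell_C\ge nt$, and put $\rho_1=\min\{\tau,\operatorname{dist}(T,\partial\Omega)/20\}$.

Apply Theorem 2.1(ii) to the member found in Lemma 2.6. The reported discs corresponding to the resulting members lie in $T$. Hence (2.7) gives

$$K(c\rho^2)\ge c\rho^{-s_1},\qquad a\le\rho\le\rho_1.\tag{2.8}$$

Now let $C$ be a reported cluster that meets $C_T$, and choose a centroid in $D_C\cap T$. It lies in no other reported disc, so it belongs to $R(\rho)\cap T$ whenever $r_C\le\rho$. In that case $D_C$ lies within $3\rho$ of one of the $M\rho^{-s_2}$ centers given by Theorem 2.1(i).

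By (2.1), each center accounts for boundedly many clusters with $\rho/2<r_C\le\rho$. Likewise, boundedly many clusters meeting $C_T$ have $r_C>\rho_1$. Summing over dyadic ranges, at most $M\rho^{-s_2}$ reported clusters meet $C_T$ and have $r_C>\rho$. By (2.7),

$$K(M\rho^2)\le M\rho^{-s_2}+K_0,\qquad a\le\rho\le\rho_1.\tag{2.9}$$

It remains to count the clusters that meet $C_T$ and have $r_C\le a$. They lie in $Ma^{-s_2}$ discs of radius $3a$. Each such disc contains $O(ma^2)$ centroids. The corresponding units belong to one candidate of radius $6a$, so on $\mathcal G$ they hold $O(na^2)$ cases. Reported clusters are disjoint, and each has at least one unit and one case. Each disc therefore accounts for $O(\nu a^2)=O(\nu^{2\eta})$ clusters. Together with the preceding counts at $\rho=a$, this gives

$$c\,\nu^{s_1(1/2-\eta)}\le K\le K_0+M\nu^{s_2(1/2-\eta)+2\eta}.$$

We have $K_0=O_p(1)$ by Lemma 2.7. Letting $s_1,s_2\to\delta$ and $\eta\to0$ proves (i).

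For (ii), take $s_1$ and $\eta$ with $s_1(1/2-\eta)>\beta$. Apply (2.8) with $\rho=(c/k)^{1/s_1}$ and (2.9) with $\rho=(2M/k)^{1/s_2}$. Both values eventually lie in $[a,\rho_1]$. The reported scores are nonincreasing, so with probability tending to one,

$$c\,n\,k^{-2/s_1}\le\ell_{\hat C_k}\le M\,n\,k^{-2/s_2}.$$

Letting $s_1,s_2\to\delta$ completes the proof. □

**Corollary 2.1.** *Assume* (a)–(d), *and let $\gamma<1-\delta/2=0.3471\ldots$. With probability tending to one, the units of $C_T$ that belong to no reported cluster hold at most a fraction $\nu^{-\gamma}$ of the total population.*

**Proof.** Their centroids lie in $R(a)\cap T$. By Theorem 2.1(i), their share is at most $Ma^{2-s_2}$ on $\mathcal G$. Take $s_2$ near $\delta$ and $\eta$ near 0. □

**Corollary 2.2.** *Theorem 2.2 still holds if $c_\alpha$ is replaced by a nonrandom threshold that is at least $\log(m^2/\alpha)$ and is $\nu^{o(1)}$.*

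**Proof.** The threshold was used only to control the level in Lemma 2.7 and through the bound $o(na^2)$. Both properties remain valid. □

## 3. Examples

Condition (b) allows every simple polygon and every noncircular ellipse whose closure lies in $\Omega$. A square with relative risk 10 and an almost circular ellipse with relative risk 1.01 thus have the same exponent.

Condition (d) covers two opposite regimes. If $n\ge m$, as in the large-population setting of [14], the resolution of the map limits the list, and $K=m^{0.6528\ldots+o_p(1)}$. If the cases are located almost exactly, for instance with $m\asymp n^2$, the sample size limits it, and $K=n^{0.6528\ldots+o_p(1)}$.

Some restriction on the shape is necessary. Let $T$ be a disc centered at a centroid, with $q_{C_T}\le1/2$, so that $C_T\in\mathcal C$. On a fixed map, $P(\hat C_1=C_T)\to1$ as $n\to\infty$ by Corollary 2.1 of [14]. Every candidate disjoint from $C_T$ has a rate below the average, so $P(K=1)\to1$.

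## 4. Conclusion

Under conditions (a)–(d), a single hot spot produces a polynomially long list of significant clusters. Apart from $O_p(1)$ entries, they contain units of truly elevated risk, and a Bonferroni threshold leaves the exponent unchanged. The length of the list is therefore not a consistent estimate of the number of clusters. Its growth reflects the way discs fill the plane.

The proof uses compactness and gives no rate for the $o_p(1)$ terms, so it makes no numerical prediction for a particular map. It does not cover procedures that delete each detected cluster and refit, as in [15], or elliptical windows of several shapes, as in the case study of [14]. The exponents for those procedures, and the exact order of $K$ for circles, remain open.

## References

[1] Arias-Castro, E., Candès, E.J. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* **39** 278–304.

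[2] Boyd, D.W. (1982). The sequence of radii of the Apollonian packing. *Math. Comp.* **39** 249–254.

[3] Han, J., Zhu, L., Kulldorff, M., Hostovich, S., Stinchcomb, D.G., Tatalovich, Z., Lewis, D.R. and Feuer, E.J. (2016). Using Gini coefficient to determining optimal cluster reporting sizes for spatial scan statistics. *Int. J. Health Geogr.* **15** 27.

[4] Kim, J. and Jung, I. (2017). Evaluation of the Gini coefficient in spatial scan statistics for detecting irregularly shaped clusters. *PLoS ONE* **12** e0170736.

[5] Kontorovich, A. and Oh, H. (2011). Apollonian circle packings and closed horospheres on hyperbolic 3-manifolds. *J. Amer. Math. Soc.* **24** 603–648.

[6] Kulldorff, M. (1997). A spatial scan statistic. *Comm. Statist. Theory Methods* **26** 1481–1496.

[7] Melzak, Z.A. (1966). Infinite packings of disks. *Canad. J. Math.* **18** 838–852.

[8] Oh, H. and Shah, N. (2012). The asymptotic distribution of circles in the orbits of Kleinian groups. *Invent. Math.* **187** 1–35. Numbering as in arXiv:1004.2130.

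[9] Reimer, D. (2000). Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput.* **9** 27–32.

[10] Takahashi, K. and Shimadzu, H. (2020). Detecting multiple spatial disease clusters: Information criterion and scan statistic approach. *Int. J. Health Geogr.* **19** 33.

[11] Tango, T. and Takahashi, K. (2005). A flexibly shaped spatial scan statistic for detecting clusters. *Int. J. Health Geogr.* **4** 11.

[12] Vytnova, P.L. and Wormell, C.L. (2024). Hausdorff dimension of the Apollonian gasket. arXiv:2406.04922.

[13] Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.* **38** 1010–1033.

[14] Zhang, T. and Lin, G. (2017). Asymptotic properties of spatial scan statistics under the alternative hypothesis. *Bernoulli* **23** 89–109.

[15] Zhang, Z., Assunção, R. and Kulldorff, M. (2010). Spatial scan statistics adjusted for multiple clusters. *J. Probab. Stat.* **2010** Article ID 642379.
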